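\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A scalar recursion for optimal control of a two-stage queue with parallel and single server options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a clearing system in which two servers take jobs through two stages of exponential service. After the first stage, a server and its job go either to a parallel-service station or to a single-service station, where they may have to wait. Holding costs are linear and nonnegative, and positive at the first stage. Lu, Lewis and Pender described the optimal routing decision for large initial queues, and gave conditions under which one decision is optimal at every queue length.

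We give a short, self-contained proof of their theorem. All decisions are determined by one scalar sequence, which is generated by an explicit piecewise-linear contraction. The results for every queue length follow by propagating one inequality in each case. The results for large queues follow by evaluating one function at two points. When the single-service station is more than twice as fast as a parallel server, the argument also gives the exact first-stage rate at which the large-queue decision changes. The monotonicity theorem for equal second-stage rates follows in a few lines.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns a service system introduced by Lu, Lewis and Pender \cite{LLP}. Two servers work through a backlog of jobs, each of which needs two stages of service. A server keeps its job until both stages are done. Between the stages, it chooses one of two stations. At Station 1 both servers can work at once. Station 2 may be faster or cheaper, but it handles one job at a time. A server that waits there also delays every job in the backlog.

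The main result of \cite{LLP}, Theorem 3.1 there, says which station minimizes the expected holding cost when the backlog is large. It also identifies cases in which the choice does not depend on the backlog. Its proof begins with a four-part lemma that bounds several kinds of value function differences, largely by simultaneous inductions. Five propositions then treat the parameter regimes through separate upper and lower estimates.

We replace these estimates with an identity. The optimality equations reduce exactly to a recursion for one real number, the advantage of Station 2 when the other server is at the first stage. The same recursion holds for all parameter values, and it is a contraction. Its solution is therefore linear in the queue length up to a bounded error, with a slope given by a fixed point. To place that fixed point on one side of a given number, it suffices to evaluate the map at that number. Two such evaluations give all the large-queue statements.

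The proof also sharpens the theorem. Suppose that Station 2 is occupied and is more than twice as fast as Station 1. For large backlogs, \cite{LLP} shows that waiting is optimal if the first stage is slow enough, and that going to Station 1 is optimal if it is fast enough. We show that these two ranges meet at a single rate, which we give in closed form.

Section \ref{sec:lit-review} discusses related work. Section \ref{sec:description} defines the model and states the results. Section \ref{sec:num} compares them with numerical examples from \cite{LLP}, and Section \ref{sec:conc} concludes. Complete proofs are in Appendix \ref{sec:appendix}.

\section{Literature review}\label{sec:lit-review}
Two-stage clearing systems have mostly been studied as server allocation problems. The case of two flexible servers is treated in \cite{ADZ,SW}. Systems with a dedicated server at each stage and one extra flexible server are treated in \cite{Farrar,PP}. Recursions for differences of value functions are an established tool in this area, used for example in \cite{PP}. So is the inductive propagation of inequalities, which is surveyed in \cite{Koole}.

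The closest work is \cite{LLP}, which contains the only earlier proof of these results that we know of. The model and both theorems below are due to its authors, apart from the exact critical rate. Their calculations are also our starting point. Identities \eqref{eq:A} and \eqref{eq:B} appear there in other notation, as does the recursion in the special case of equal second-stage rates. The quantities that we call $s_i-t_i$ and $s_i-2t_i$ appear as upper bounds in their Lemma A.1. For unequal rates, they expand the remaining difference and estimate its terms. We instead close the recursion exactly, in \eqref{eq:C}. Everything that we use is derived here from the optimality equations.

The idea that differences of values can contract without discounting comes from relative value iteration; see White \cite{White} and Puterman \cite[Sections 6.6 and 8.5]{Puterman}. We need no theorem from that theory, since in one dimension the contraction can be read from the slopes.

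\section{Model description and main results}\label{sec:description}
We keep the model and notation of \cite{LLP}. There are two servers, finitely many jobs and no arrivals. A free server takes the next waiting job to Station 0. On finishing there, the pair moves to Station 1 (parallel service) or Station 2 (single service). The server becomes free when this second service ends. Service at Station $r$ is non-preemptive and exponential with rate $\mu_r$, and service times are independent. Each job at Station $r$, whether waiting or in service, costs $h_r$ per unit time. Throughout,
\[
  \mu_0,\mu_1,\mu_2>0,\qquad h_0>0,\qquad h_1,h_2\ge 0.
\]
Positivity of $h_0$ is implicit in \cite{LLP} and cannot be dropped: if $h_0=h_2=0<h_1$, then Station 2 is strictly better whatever the rates.

A state $(i,j,k,\ell)$ lists the numbers of jobs waiting for Station 0, in service at Station 0, at Station 1, and at Station 2. The nonempty states form the set
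\[
  \X=\big\{(i,j,k,\ell)\in\Z_+^4 : j+k+\ell=2,\ \text{or}\ i=0\ \text{and}\ j+k+\ell=1\big\}.
\]
Let $v$ be the minimal expected cost of emptying the system, so that $v(0,0,0,0)=0$. Put $d(j,k,\ell)=j\mu_0+k\mu_1+\min\{\ell,1\}\mu_2$. For $i\ge1$, the optimality equations are
\begin{equation}\label{eq:opt}
\begin{split}
  d(j,k,\ell)\,v(i,j,k,\ell)
  &=(i+j)h_0+kh_1+\ell h_2+k\mu_1\,v(i-1,j+1,k-1,\ell)\\
  &\quad+\min\{\ell,1\}\mu_2\,v(i-1,j+1,k,\ell-1)\\
  &\quad+j\mu_0\min\{v(i,j-1,k+1,\ell),\,v(i,j-1,k,\ell+1)\}.
\end{split}
\end{equation}
For $i=0$ they are the same, with the arguments $i-1,j+1$ replaced by $0,j$. Terms with a zero coefficient are omitted. Every transition completes one of finitely many services, so backward induction gives both \eqref{eq:opt} and the optimality of any policy that attains its minima.

A decision is required when a first-stage service ends. For $j\ge1$, define
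\[
  D(i,j,k,\ell)=v(i,j-1,k+1,\ell)-v(i,j-1,k,\ell+1).
\]
Station 1 is optimal in $(i,j,k,\ell)$ if $D\le0$, and Station 2 is optimal if $D\ge0$. For a lone job, $D(0,1,0,0)=h_1/\mu_1-h_2/\mu_2$. The other decision states make up
\[
  \X_{\widehat D}=\{(i,1,1,0),\ (i,2,0,0),\ (i,1,0,1): i\ge0\}.
\]

\subsection{Main results}\label{sec:main-results}
The first result is Theorem 3.1 of \cite{LLP}, with its last statement sharpened. Here ``for all large $i$'' means for all $i$ beyond a finite bound that may depend on the parameters.

\begin{theorem}\label{thm:large_queue}
Optimal decisions on $\X_{\widehat D}$ have the following properties.
\begin{enumerate}
\item In the states $(i,1,1,0)$ and $(i,2,0,0)$:
  \begin{enumerate}[label=(\alph*),ref=\theenumi(\alph*)]
  \item\label{st:1a} If $\mu_1>\mu_2$, Station 1 is optimal for all large $i$. It is optimal for every $i$ if also $h_1/\mu_1\le h_2/\mu_2$.
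  \item\label{st:1b} If $\mu_1=\mu_2$, Station 1 is optimal for every $i$ when $h_1/\mu_1\le h_2/\mu_2$, and Station 2 is optimal for every $i$ when $h_1/\mu_1\ge h_2/\mu_2$.
  \item\label{st:1c} If $\mu_1<\mu_2$, Station 2 is optimal for all large $i$. It is optimal for every $i$ if also $h_1/\mu_1\ge h_2/\mu_2$.
  \end{enumerate}
\item In the states $(i,1,0,1)$:
  \begin{enumerate}[label=(\alph*),ref=\theenumi(\alph*)]
  \item\label{st:2a} If $\mu_2\le2\mu_1$, Station 1 is optimal for all large $i$. It is optimal for every $i$ if also $h_1/\mu_1\le 2h_2/\mu_2$.
  \item\label{st:2b} If $\mu_2>2\mu_1$, the number
  \begin{equation}\label{eq:critical}
    \mu_0^*=\frac{\mu_2^2-2\mu_1\mu_2-\mu_1^2+\sqrt{\mu_1^4+\mu_2^3(\mu_2-2\mu_1)}}{2\mu_1}
  \end{equation}
  is positive. If $\mu_0<\mu_0^*$, Station 2 is optimal for all large $i$. If $\mu_0>\mu_0^*$, Station 1 is optimal for all large $i$.
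  \end{enumerate}
\end{enumerate}
\end{theorem}

In \cite{LLP}, the two conclusions of Statement \ref{st:2b} are proved for sufficiently small and sufficiently large $\mu_0$, respectively. Neither version covers $\mu_0=\mu_0^*$.

To see where the conditions come from, let each server carry half of the holding cost of the $i$ waiting jobs. This share, and the resulting costs of one service at Stations 1 and 2, are
\begin{equation}\label{eq:costs}
  n_i=\frac{ih_0}{2},\qquad s_i=\frac{h_1+n_i}{\mu_1},\qquad t_i=\frac{h_2+n_i}{\mu_2}.
\end{equation}
The hypotheses of the ``every $i$'' statements say that one of the comparisons $s_i\le t_i$, $s_i\ge t_i$ or $s_i\le2t_i$ holds at all queue lengths. For large $i$, the pair $(s_i,t_i)$ is nearly proportional to $(1/\mu_1,1/\mu_2)$, which explains why only the rates appear in the large-queue statements.

The proof has three steps. Lemma \ref{lemma:recursion} derives the recursion. Proposition \ref{prop:all} shows that each of the three comparisons preserves a bound on its solution. Proposition \ref{prop:large} finds the signs of $D$ for large $i$.

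The same recursion gives Theorem 3.2 of \cite{LLP}.

\begin{theorem}\label{thm:threshold}
Suppose $\mu_1=\mu_2$. Then $D(i,j,k,\ell)$ is nonincreasing in $i$ on $\X_{\widehat D}$, and
\begin{equation}\label{eq:order}
  D(i,1,0,1)\le D(i,2,0,0)\le D(i,1,1,0)\qquad\text{for all } i\ge0.
\end{equation}
Hence the optimal policy that selects Station 1 exactly when $D\le0$ has threshold form. If it selects Station 1 in $(i,j,k,\ell)\in\X_{\widehat D}$, then for every integer $m\ge1$ it does so in each of
\[
  (i+m,j,k,\ell),\quad (i,j,k-m,\ell+m),\quad (i,j-m,k,\ell+m),\quad (i,j+m,k-m,\ell)
\]
that belongs to $\X_{\widehat D}$.
\end{theorem}

\section{Numerical study}\label{sec:num}
The examples in this section are illustrations and play no part in the proofs. For $\mu_2>2\mu_1$, the arguments of \cite{LLP} settle the large-queue decision in $(i,1,0,1)$ when $\mu_0<\underline{\mu}$ or $\mu_0>\overline{\mu}$. Their two bounds work out to
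\[
  \underline{\mu}=\frac{(\mu_2-2\mu_1)(\mu_1+\mu_2)}{2\mu_1},\qquad
  \overline{\mu}=\frac{\mu_2}{\mu_1}\,\underline{\mu}.
\]
Table \ref{table:critical} locates $\mu_0^*$ between them for rates used in that paper.

\begin{table}[htbp]
\centering
\caption{The critical rate and the earlier bounds when $\mu_1=10$.}\label{table:critical}
\medskip
\begin{tabular}{|c|c|c|c|}
\hline
$\mu_2$ & $\underline{\mu}$ & $\mu_0^*$ & $\overline{\mu}$\\[2pt]
\hline
25 & 8.75 & 16.09 & 21.88\\
28 & 15.20 & 27.74 & 42.56\\
30 & 20.00 & 36.46 & 60.00\\
\hline
\end{tabular}
\end{table}

For $\mu_2=28$, the policies computed in \cite[Section 4]{LLP} eventually select Station 2 when $\mu_0\in\{0.2,1,20\}$, and Station 1 when $\mu_0\in\{100,200\}$. All five agree with Statement \ref{st:2b}, including $\mu_0=20$, which lies between the earlier bounds. That example has $(h_0,h_1,h_2)=(0.1,1,1.12)$. For it, Lemma \ref{lemma:recursion} gives
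\[
  D(i,1,0,1)\approx 0.0200,\ \ 0.0068,\ \ 0.0009,\ \ -0.0018\qquad\text{for } i=0,1,2,3,
\]
which matches the first switch reported there.

\section{Conclusions}\label{sec:conc}
For the two-server clearing model, both structural theorems of \cite{LLP} follow from one scalar recursion, which also yields the critical rate \eqref{eq:critical}. Two questions are not addressed here.
\begin{enumerate}
\item \textbf{The critical case.} At $\mu_0=\mu_0^*$, the proof shows that $D(i,1,0,1)$ is bounded. Finding its eventual sign requires the constant term of the expansion.
\item \textbf{More servers.} The recursion is scalar because a server that makes a decision has only one colleague. With more servers, one would have to follow a vector of differences, and the two-point test would no longer apply directly.
\end{enumerate}

\appendix
\section{Appendix}\label{sec:appendix}
Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Recall $n_i,s_i,t_i$ from \eqref{eq:costs}, and set
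\[
  p=\frac{\mu_1}{\mu_1+\mu_2},\qquad q=\frac{\mu_2}{\mu_1+\mu_2},\qquad
  \alpha=\frac{\mu_0}{\mu_0+\mu_1},\qquad \beta=\frac{\mu_0}{\mu_0+\mu_2}.
\]
Also let $\eta_0=0$, and $\eta_i=h_0/(2\mu_0)$ for $i\ge1$.

\subsection{Preliminaries for Theorem \ref{thm:large_queue}}
Define the following functions of $(x,s,t)\in\mathbb{R}^3$:
\begin{gather}
  P=s+x^+,\qquad Q=p(s+x^-)+q(t+x^+),\qquad R=2t+x^-,\nonumber\\
  X=\min\{P,Q\},\qquad Y=\min\{Q,R\},\nonumber\\
  F(x,s,t)=\big[(1-\alpha)s+\alpha X\big]-\big[(1-\beta)t+\beta Y\big].\label{eq:F}
\end{gather}
Up to a common additive term, $P$, $Q$ and $R$ will be the values of the three states in which both servers are at the second stage.

\begin{lemma}\label{lemma:recursion}
Let $x_0=D(0,1,0,0)=s_0-t_0$, and let $x_{i+1}=D(i,2,0,0)$ for $i\ge0$. For every $i\ge0$, with $P,Q,R$ evaluated at $(x_i,s_i,t_i)$,
\begin{align}
  D(i,1,1,0)&=P-Q=q(s_i-t_i)+px_i,\label{eq:A}\\
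  D(i,1,0,1)&=Q-R=p(s_i-2t_i)+q(x_i-t_i),\label{eq:B}\\
  x_{i+1}&=F(x_i,s_i,t_i)+(\alpha-\beta)\eta_i.\label{eq:C}
\end{align}
\end{lemma}

\begin{proof}
Let $w_i,y_i,z_i$ be the values just after a departure from a state with two busy servers and $i$ waiting jobs, when the other server is at Station 0, 1, 2, respectively. That is,
\[
  (w_i,y_i,z_i)=
  \begin{cases}
    \big(v(i-1,2,0,0),\ v(i-1,1,1,0),\ v(i-1,1,0,1)\big), & i\ge1,\\
    \big(v(0,1,0,0),\ v(0,0,1,0),\ v(0,0,0,1)\big), & i=0.
  \end{cases}
\]
Then $x_i=y_i-z_i$. Fix $i$ and put $M=\min\{y_i,z_i\}$, so that $y_i=M+x_i^+$ and $z_i=M+x_i^-$. By \eqref{eq:opt},
\begin{align*}
  v(i,0,2,0)&=s_i+y_i=M+P,\\
  v(i,0,1,1)&=p(s_i+z_i)+q(t_i+y_i)=M+Q,\\
  v(i,0,0,2)&=2t_i+z_i=M+R.
\end{align*}
Subtracting consecutive lines gives \eqref{eq:A} and \eqref{eq:B}.

Again by \eqref{eq:opt}, $\mu_0(w_i-M)$ equals $(i+1)h_0/2$ if $i\ge1$, and equals $h_0$ if $i=0$. In both cases, $(i+1)h_0+\mu_0(M-w_i)=n_i+\mu_0\eta_i$. The optimality equations at $(i,1,1,0)$ and $(i,1,0,1)$ therefore read
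\begin{align*}
  (\mu_0+\mu_1)(y_{i+1}-w_i)&=(i+1)h_0+h_1+\mu_0(M+X-w_i)=\mu_1s_i+\mu_0(X+\eta_i),\\
  (\mu_0+\mu_2)(z_{i+1}-w_i)&=(i+1)h_0+h_2+\mu_0(M+Y-w_i)=\mu_2t_i+\mu_0(Y+\eta_i).
\end{align*}
Divide by $\mu_0+\mu_1$ and $\mu_0+\mu_2$, respectively, and subtract to obtain \eqref{eq:C}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:large_queue}}
Define
\begin{equation}\label{eq:Delta}
  \Delta=\mu_2(\mu_2-2\mu_1)(2\mu_0+\mu_1+\mu_2)-2\mu_0\mu_1(\mu_0+\mu_1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:large_queue}]
Proposition \ref{prop:all} below gives all the claims made for every $i$, including Statement \ref{st:1b}. The first part of Proposition \ref{prop:large} gives the large-$i$ claims in Statements \ref{st:1a} and \ref{st:1c}. Its second part gives those in Statements \ref{st:2a} and \ref{st:2b}, as follows. If $\mu_2\le2\mu_1$, then $\Delta<0$. If $\mu_2>2\mu_1$, then $\Delta$ is a concave quadratic in $\mu_0$ that is positive at $\mu_0=0$. It thus changes from positive to negative at its only positive root, which is \eqref{eq:critical}.
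\end{proof}

\begin{proposition}\label{prop:all}
The following hold for every $i\ge0$.
\begin{enumerate}
\item If $\mu_1\ge\mu_2$ and $h_1/\mu_1\le h_2/\mu_2$, then $D(i,1,1,0)\le0$ and $D(i,2,0,0)\le0$.
\item If $\mu_1\le\mu_2$ and $h_1/\mu_1\ge h_2/\mu_2$, then $D(i,1,1,0)\ge0$ and $D(i,2,0,0)\ge0$.
\item If $\mu_2\le2\mu_1$ and $h_1/\mu_1\le 2h_2/\mu_2$, then $D(i,1,0,1)\le0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The hypotheses give $s_i\le t_i$, $s_i\ge t_i$ and $s_i\le2t_i$, respectively, for all $i$. By Lemma \ref{lemma:recursion}, it suffices to prove $x_i\le0$, $x_i\ge0$ and $x_i\le t_i$, respectively, for all $i$. Each bound holds for $x_0=s_0-t_0$. Assume it at $i$, write $(x,s,t)=(x_i,s_i,t_i)$, and note that $Q\ge\min\{s,t\}\ge0$.

\emph{Statement 1.} Here $\alpha\le\beta$. By \eqref{eq:B}, $Q\le R$, so $X\le Q=Y$. Replacing $X$ by $Q$ and $t$ by $s$ on the right of \eqref{eq:F} gives
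\[
  x_{i+1}\le(\alpha-\beta)(Q-s+\eta_i)\le0.
\]

\emph{Statement 2.} Here $\alpha\ge\beta$. By \eqref{eq:A}, $Q\le P$, so $Y\le Q=X$. Replacing $Y$ by $Q$ and $s$ by $t$ on the right of \eqref{eq:F} gives
\[
  x_{i+1}\ge(\alpha-\beta)(Q-t+\eta_i)\ge0.
\]

\emph{Statement 3.} Here $\alpha\le2\beta$. By \eqref{eq:B}, $Q\le R$, so $X\le Q=Y$. Since $x^+=0$ or $x^-=0$, we also have $X\le\min\{P,R\}\le2t$. Moreover, $s\le2t$ and $s\le2\min\{s,t\}\le2Y$. Hence $L=\max\{s,X\}$ is at most $2\min\{t,Y\}$. The first bracket in \eqref{eq:F} is therefore at most $L$, and the second is at least $L/2$. Thus
\[
  x_{i+1}\le \frac L2+\beta\eta_i\le t_i+\frac{h_0}{2\mu_2}=t_{i+1}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:large}
The following hold for all large $i$.
\begin{enumerate}
\item If $\mu_1\ne\mu_2$, then $D(i,1,1,0)$ and $D(i,2,0,0)$ have the sign of $\mu_2-\mu_1$.
\item If $\Delta\ne0$, then $D(i,1,0,1)$ has the sign of $\Delta$.
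\end{enumerate}
\end{proposition}

\begin{proof}
As functions of $x$, the quantities $P,Q,R$ have slopes in $[0,1]$ for $x>0$ and in $[-1,0]$ for $x<0$. The same is then true of $X$ and $Y$. Hence $\alpha X-\beta Y$, and so $F$, is Lipschitz in $x$ with constant $\rho=\max\{\alpha,\beta\}<1$. In particular, $f(x)=F(x,1/\mu_1,1/\mu_2)$ has a unique fixed point $\xi$. Since $f(x)-x$ is strictly decreasing,
\begin{equation}\label{eq:test}
  \operatorname{sgn}(\xi-x)=\operatorname{sgn}\big(f(x)-x\big)\qquad\text{for all } x\in\mathbb{R}.
\end{equation}

As a function of all three variables, $F$ is Lipschitz and positively homogeneous. Therefore
\[
  F(n_i\xi,s_i,t_i)=F(n_i\xi,n_i/\mu_1,n_i/\mu_2)+O(1)=n_i\xi+O(1).
\]
Since $\eta_i$ and $n_{i+1}-n_i$ are bounded, \eqref{eq:C} gives $|x_{i+1}-n_{i+1}\xi|\le\rho\,|x_i-n_i\xi|+K$ for a constant $K$. Thus $x_i=n_i\xi+O(1)$. With $\theta=2\mu_1/\mu_2^2$, Lemma \ref{lemma:recursion} now yields
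\begin{align*}
  D(i,2,0,0)&=n_i\,\xi+O(1),\\
  D(i,1,1,0)&=n_i\big(q(1/\mu_1-1/\mu_2)+p\xi\big)+O(1),\\
  D(i,1,0,1)&=n_i\,q(\xi-\theta)+O(1).
\end{align*}
As $n_i\to\infty$, it remains to show that $\xi$ has the sign of $\mu_2-\mu_1$, and that $\xi-\theta$ has the sign of $\Delta$. We apply \eqref{eq:test} at $0$ and at $\theta$. Take $(s,t)=(1/\mu_1,1/\mu_2)$. Whenever $Q\le R$,
\begin{equation}\label{eq:f}
  f(x)=\frac{1+\mu_0X}{\mu_0+\mu_1}-\frac{1+\mu_0Q}{\mu_0+\mu_2}
  \le\frac{(1+\mu_0Q)(\mu_2-\mu_1)}{(\mu_0+\mu_1)(\mu_0+\mu_2)},
\end{equation}
with equality if $Q\le P$.

\emph{At $x=0$}, we have $P=1/\mu_1$ and $Q=2/(\mu_1+\mu_2)<2/\mu_2=R$. If $\mu_1>\mu_2$, then \eqref{eq:f} gives $f(0)<0$. If $\mu_1<\mu_2$, then $Q<P$, so equality holds and $f(0)>0$. This proves Statement 1.

\emph{At $x=\theta$}, we have $Q=R=2/\mu_2$ and $P-Q=\big((\mu_2-\mu_1)^2+\mu_1^2\big)/(\mu_1\mu_2^2)>0$. Equality holds in \eqref{eq:f}, so
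\[
  f(\theta)-\theta
  =\frac{(\mu_2+2\mu_0)(\mu_2-\mu_1)}{\mu_2(\mu_0+\mu_1)(\mu_0+\mu_2)}-\frac{2\mu_1}{\mu_2^2}
  =\frac{\Delta}{\mu_2^2(\mu_0+\mu_1)(\mu_0+\mu_2)}.
\]
This proves Statement 2.
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}
\begin{proof}
When $\mu_1=\mu_2$, we have $p=q=1/2$ and $\alpha=\beta$, and $\delta=s_i-t_i$ does not depend on $i$. Write $A_i=D(i,1,1,0)$ and $B_i=D(i,1,0,1)$. Since $X-Y=\min\{P-Q,0\}+\max\{Q-R,0\}$, Lemma \ref{lemma:recursion} becomes
\[
  A_i=\frac{\delta+x_i}{2},\qquad B_i=A_i-t_i,\qquad x_{i+1}=(1-\alpha)\delta+\alpha G_i,
\]
where $G_i=\min\{A_i,0\}+\max\{B_i,0\}$. As $B_i\le A_i$, we have $B_i\le G_i\le A_i$.

From $x_0=A_0=\delta$ we get $x_1\le x_0$. If $x_{i+1}\le x_i$, then $A_{i+1}\le A_i$ and, because $t_i$ increases, $B_{i+1}\le B_i$. Hence $G_{i+1}\le G_i$ and $x_{i+2}\le x_{i+1}$. By induction, $x_i$, $A_i$ and $B_i$ are nonincreasing, and so are at most $\delta$. Finally,
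\[
  B_i\le(1-\alpha)\delta+\alpha G_i=x_{i+1}\le x_i\le\frac{\delta+x_i}{2}=A_i,
\]
which is \eqref{eq:order}. These inequalities show that none of the four changes of state listed in the theorem increases $D$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{LLP}
S.~Lu, M.~E. Lewis, and J.~Pender.
Control policies for a two-stage queueing system with parallel and single server options.
arXiv:2601.13576, 2026.

\bibitem{ADZ}
H.-S. Ahn, I.~Duenyas, and R.~Q. Zhang.
Optimal stochastic scheduling of a two-stage tandem queue with parallel servers.
\emph{Advances in Applied Probability}, 31(4):1095--1117, 1999.

\bibitem{SW}
K.~Schiefermayr and J.~Weichbold.
A complete solution for the optimal stochastic scheduling of a two-stage tandem queue with two flexible servers.
\emph{Journal of Applied Probability}, 42(3):778--796, 2005.

\bibitem{Farrar}
T.~M. Farrar.
Optimal use of an extra server in a two station tandem queueing network.
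\emph{IEEE Transactions on Automatic Control}, 38(8):1296--1299, 1993.

\bibitem{PP}
I.~Papachristos and D.~G. Pandelis.
Optimal dynamic allocation of collaborative servers in two station tandem systems.
arXiv:1904.05571, 2019.

\bibitem{Koole}
G.~Koole.
Monotonicity in Markov reward and decision chains: Theory and applications.
\emph{Foundations and Trends in Stochastic Systems}, 1(1):1--76, 2007.

\bibitem{White}
D.~J. White.
Dynamic programming, Markov chains, and the method of successive approximations.
\emph{Journal of Mathematical Analysis and Applications}, 6(3):373--376, 1963.

\bibitem{Puterman}
M.~L. Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, 1994.

\end{thebibliography}
\end{document}
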